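\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bias}{\mathrm{Bias}}

\title{Guided Policy Gradient Attains the Exact Bias Floor of Sublinear-Query Learning in Random Linear Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guided multi-agent policy gradient stabilizes learning in dynamic games by penalizing deviations from an approximate equilibrium, the guide. In exchange, it inherits part of the guide's error. We determine how much of this error can be removed in a family of random $N$-agent linear quadratic games. The couplings between agents are independent Gaussians of total strength $c>1$, which makes unguided learning unstable, and the guide's gain on an exogenous signal has an independent isotropic Gaussian error. A learner may know the dynamics and adaptively observe $o(N)$ noiseless numbers per agent, each linear in that agent's cost, such as rewards, values, or partial derivatives. We prove that, as $N\to\infty$, every such learner retains at least a fraction $1-1/c^2$ of the guide's mean squared distance to the equilibrium it approximates. Guided policy gradient with an explicit decaying weight converges to this floor. The best constant weight is $c+1$ times the stability threshold, and the limiting bias diverges as the weight is lowered to that threshold. The floor disappears if a single observation may combine the costs of all agents.
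\end{abstract}

\section{Introduction}

In non-cooperative dynamic games \cite{basar}, agents that follow their own policy gradients can be repelled by a Nash equilibrium, even when the game is linear quadratic (LQ) \cite{mazumdar}. Li, Qu, Choi, Sojoudi, and Tomlin \cite{li} address this by charging each agent, with weight $\rho$, for deviating from a model-based guide. They prove that in LQ games, any stabilizing guide and a large enough $\rho$ make multi-agent policy gradient (MA-PG) locally convergent.

The limit is an equilibrium of the regularized game, so it is biased. The bias bound in \cite[Prop.~1]{li} contains that unknown equilibrium on both sides, and the authors leave tighter bounds to future work. They also suggest two ways to reduce the bias: use the smallest stabilizing weight, and decay the weight during training. One might hope to do better still with momentum, another regularizer, or a guide that is refitted from data. This raises the question: \emph{when guidance is needed for stability, how much of the guide's error can any learning method remove?}

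We answer it exactly for large LQ games with independent Gaussian couplings of strength $c>1$ and an isotropic Gaussian guide error (Section~\ref{sec:game}). We count queries, each of which returns one number that is linear in one agent's cost. Error means squared distance to the equilibrium that the guide approximates.

The lower bound rests on a feedback loop between two quantities. The data can only be informative about the equilibrium if past queries were well aligned with it, and new queries can only be well aligned if the data are informative. We quantify the first statement by a martingale identity and the second by Hardy's inequality. The loop has gain $1/c^2+o(1)$, so the information stays bounded however many rounds are used. We obtain three results for these games:
\begin{enumerate}
\item Every learner with $o(N)$ queries per agent retains a fraction at least $1-1/c^2-o(1)$ of the guide's error. The learner may be centralized, randomized, and computationally unbounded (Theorem~\ref{thm:lower}). The floor vanishes if queries may mix the costs of different agents (Proposition~\ref{prop:pooled}).
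\item Guided MA-PG with an explicit weight schedule matches the lower bound as $N\to\infty$. It does so after every fixed number of rounds, among learners whose first round is the gradient at the guide (Theorem~\ref{thm:upper}).
\item We compute the limiting stability--bias curve for constant weights. Weights just above the stability threshold make the learned policy much worse than the guide (Proposition~\ref{prop:curve}).
\end{enumerate}

\section{Related works}

\noindent\textbf{Policy gradients in LQ games.}
Mazumdar et al.\ \cite{mazumdar} exhibit equilibria that MA-PG avoids, and Th\"ommes et al.\ \cite{thommes} study how preconditioning affects stability. In finite-horizon games, sufficient noise \cite{hambly} or entropy regularization \cite{zaman} restores convergence. These works, like \cite{li}, analyze particular dynamics and do not bound the error of arbitrary learners. Random interactions are a classical model of instability in large systems \cite{may} and in game learning \cite{galla}.

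\noindent\textbf{Anchored and Krylov iterations.}
In our games, guided MA-PG is a Halpern iteration \cite{halpern} anchored at the guide. Our schedule is the one that Park and Ryu \cite{park} proved worst-case optimal for contractions, with the contraction factor replaced by $c>1$. Bravo, Cominetti, and Lee \cite{bravo} study minimax-optimal Halpern iterations for Lipschitz maps. The sequence $m_k$ in \eqref{eq:mk} was obtained by Chen, Greenbaum, and Trogdon \cite{cgt} as the limiting squared residual of GMRES on shifted complex Gaussian matrices with $c<1$. Our upper bounds are computations of the same kind. The main new result is the matching lower bound.

\noindent\textbf{Query lower bounds.}
The closest lower bound is due to Derezi\'nski, Epperly, and Meyer \cite{dem}. They show that, without access to the transpose, halving the residual of a random orthogonal linear system takes $\lceil N/2\rceil$ matrix--vector products. Their proof, and the Krylov simulation arguments of \cite{chewi,shamir,angle}, use the rotation invariance of a matrix--vector oracle. Our learner may test each row of the coupling matrix against a different vector, which breaks that invariance. We need this stronger oracle because it arises whenever feedback policies are evaluated. We also obtain the exact optimal error. Exact errors are known for general first-order methods with a fixed number of iterations in regression and low-rank estimation \cite{cmw}, whereas our bound allows any $o(N)$ queries per agent. The idea of bounding information round by round appears in \cite{ser}, and our last step is the van Trees inequality \cite{gill}.

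\section{Background: guided learning in LQ games}

\subsection{Problem settings}
An LQ game has dynamics $x_{t+1}=Ax_t+\sum_{i=1}^N B^iu^i_t$. Agent $i\in[N]$ uses a policy $u^i_t=-K^ix_t$ and minimizes
\begin{equation}\label{eq:lq}
J^i(K)=\E\sum_{t\ge0}\big(x_t^\top Q^ix_t+u_t^{i\top}R^iu^i_t\big).
\end{equation}
Write $B=[B^1,\dots,B^N]$, stack the gains into $K$, and let $\bar A_K=A-BK$ and $\Sigma_K=\E\sum_tx_tx_t^\top$. The setting of \cite{li} is the following.

\begin{assumption}\label{ass}
All $Q^i$ and $R^i$ are positive definite, $(A,B)$ is stabilizable, and $\E[x_0x_0^\top]\succ0$.
\end{assumption}

Given a stabilizing guide $\check K$, put $\Delta^i=K^i-\check K^i$. Guidance adds $\rho\,x_t^\top\Delta^{i\top}R^i\Delta^ix_t$ to the stage cost of agent $i$. The pseudo-gradient $w_\rho$ stacks the agents' gradients of their own guided costs. Its blocks are \cite{li}
\begin{align}
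w^i_\rho(K)&=2\big(R^iK^i+\rho R^i\Delta^i-B^{i\top}P^i\bar A_K\big)\Sigma_K,\label{eq:w}\\
P^i&=Q^i+K^{i\top}R^iK^i+\rho\Delta^{i\top}R^i\Delta^i\nonumber\\
&\quad+\bar A_K^\top P^i\bar A_K.\label{eq:P}
\end{align}
Guided MA-PG is the iteration
\begin{equation}\label{eq:pg}
K_{\ell+1}=K_\ell-\eta_\ell\,w_{\rho_\ell}(K_\ell).
\end{equation}
Under Assumption~\ref{ass}, a stabilizing $K$ is a Nash equilibrium if and only if $w_0(K)=0$ \cite{mazumdar}.

\subsection{Random LQ games}\label{sec:game}
Each agent has a scalar input and $R^i=1$. The state $x=(y,s,s')\in\R^N\times\R\times\R$ holds the previous inputs, an exogenous signal, and the previous signal:
\[
y_{t+1}=u_t,\quad s_{t+1}=0,\quad s'_{t+1}=s_t,\quad x_0\sim\mathcal N(0,I).
\]
Let $e_1,\dots,e_N,e_s,e_{s'}$ be the coordinate vectors. For $g\in\R^N$, let $K[g]=ge_s^\top$ be the gain of the policy $u=-gs$.

Fix a coupling strength $c>1$, an error level $\delta\in(0,1]$, and a guide $\check K=K[\check g]$ with $\|\check g\|\le1$. Draw $C\in\R^{N\times N}$ with independent $\mathcal N(0,c^2/N)$ entries and, independently, $\xi\sim\mathcal N(0,I_N)$. Let $C_i$ denote the $i$-th row of $C$, and set
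\[
g^*=\check g+\delta\xi/\sqrt N,\quad K^*=K[g^*],\quad \beta=(I+C)g^*.
\]
Thus $\E\|\check K-K^*\|_F^2=\delta^2$. The state costs are
\begin{align}
x^\top Q^ix={}&(1+2C_{ii})y_i^2+4y_i\Big(\sum_{j\ne i}C_{ij}y_j+\beta_is'\Big)\nonumber\\
&+10^3c^2\big(\|x\|^2-y_i^2\big).\label{eq:Q}
\end{align}
The last term serves only to make $Q^i$ positive definite. Let $\mathcal E$ be the event that $\|\xi\|\le2\sqrt N$ and that $|C_{ii}|\le1/4$ and $\|C_i\|\le2c$ for all $i$.

\begin{lemma}\label{lem:game}
Let $M_\rho=(2+\rho)I+2C$.
\begin{enumerate}
\item $\Pr(\mathcal E^c)\le4Ne^{-N/(32c^2)}$, and Assumption~\ref{ass} holds on $\mathcal E$.
\item Every $K[g]$ is stabilizing, and
\begin{equation}\label{eq:field}
w_\rho(K[g])=K\big[4(I+C)(g-g^*)+2\rho(g-\check g)\big].
\end{equation}
\item If $w_\rho(K[g])=0$, the eigenvalues of the full Jacobian of $w_\rho$ at $K[g]$ are the products of the eigenvalues of $2M_\rho$ with those of $\Sigma_{K[g]}\succ0$.
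\end{enumerate}
\end{lemma}

All proofs are in the Appendix. By \eqref{eq:field}, $K^*$ is a Nash equilibrium on $\mathcal E$. Since $I+C$ is almost surely invertible, it is the only linear equilibrium that ignores the past variables $(y,s')$. By backward induction, it is also the first-stage feedback equilibrium gain of every finite-horizon truncation with at least two stages. It is therefore the guide that the method of \cite{li} would compute from an exact model. As in \cite[Prop.~1]{li}, we measure bias from a specified equilibrium, namely $K^*$. We make no claim about equilibria that react to past inputs.

\subsection{Learners}
A \emph{query to agent $i$} is a matrix $X$, and its answer is $\tr(XQ^i)$. Since the dynamics are known, each of the following costs one query:
\begin{itemize}
\item agent $i$'s stage cost, or its total cost along a trajectory;
\item its exact value at any state under any chosen joint policy, linear or not, with $\E\sum_t\|x_t\|^2<\infty$;
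\item one directional derivative of such a quantity. An example is the own-action derivative that the actor step of \cite[Alg.~1]{li} evaluates at a sampled state, with an exact critic.
\end{itemize}

\begin{definition}
A \emph{$(k,T)$-learner} knows everything in Section~\ref{sec:game} except the draws $C$ and $\xi$. In round $1$ it receives $w_0(\check K)$ for free. In each of rounds $2,\dots,k$ it submits any batch of queries, with at most $T$ queries to each agent in total. It then outputs a gain $K$. Batches and output are arbitrary measurable functions of the earlier answers and an independent random seed. Its relative bias is
\[
\Bias=\delta^{-2}\,\E\big[\|K-K^*\|_F^2\,\mathbf 1_{\mathcal E}\big].
\]
\end{definition}

Returning the guide gives $\Bias=1-o(1)$. With $T=N$, a learner can read off $C$ and achieve $\Bias=0$. Fully sequential learners are covered by taking $k$ large.

\section{Analysis: a bias floor for all learners}

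Define
\begin{equation}\label{eq:mk}
m_k=\Big(\sum_{j=0}^kc^{-2j}\Big)^{-1}.
\end{equation}
This sequence decreases geometrically from $m_0=1$ to $1-1/c^2$.

\begin{theorem}\label{thm:lower}
For every $c>1$ there is a constant $\kappa=\kappa(c)$ such that the following holds in the games of Section~\ref{sec:game}. For all $N\ge3$, $k\ge1$, and $T\ge0$, every $(k,T)$-learner has
\[
\Bias\ \ge\ m_k-\kappa\sqrt{\frac{T+\log N}{N}}.
\]
In particular, $\Bias\le1-1/c^2-\gamma$ with $\gamma>0$ requires $T\ge\gamma^2N/\kappa^2-\log N$, whatever the number of rounds.
\end{theorem}

To beat the floor by a constant, a learner thus needs as many queries, up to a constant factor, as it takes to identify the whole game. This holds however small the guide's error $\delta$ is. Within a sublinear budget, it covers momentum, extragradient steps, agent-specific weights, other regularizers, and guides refitted during training.

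In outline, the proof tracks the Fisher information $\mathcal I_\ell$ of the posterior of $\xi$ after round $\ell$. Let $\tau_i$ be the squared distance from $\xi$ to the span of the directions in which $C_i$ has been measured. Up to factors $1+o(1)$, we show that $\mathcal I_\ell\le N+(N/c^2)\sum_i\E[1/\tau_i]$. Hardy's inequality bounds each $\E[1/\tau_i]$ by $\mathcal I_{\ell-1}/N^2$. Together these give $\mathcal I_\ell\le N+\mathcal I_{\ell-1}/c^2$, which is the recursion satisfied by $N/m_\ell$.

\begin{remark}[On full gradients and uniqueness]
By \eqref{eq:field}, a full pseudo-gradient at any $K[g]$ costs one query per agent. At a gain that reacts to $y$, it has $N+2$ entries per agent and is charged accordingly. This distinction disappears if stage costs may couple the inputs directly, which \eqref{eq:lq} excludes. Keep only the state $s$ and use the costs
\[
2(1+C_{ii})(u^i)^2+4u^i\Big(\sum_{j\ne i}C_{ij}u^j+\beta_is\Big)
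\]
with guidance $\rho(u^i+\check g_is)^2$. Then $g^*$ is the unique linear equilibrium, almost surely on $\mathcal E$. The pseudo-gradient is the vector in \eqref{eq:field} and always costs one query per agent. The proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper} apply unchanged.
\end{remark}

The floor depends on each observation concerning a single agent's cost. It does not follow from the total number of observations.

\begin{proposition}\label{prop:pooled}
In the games of Section~\ref{sec:game}, allow pooled queries with answers $\sum_i\tr(X^iQ^i)$. For each fixed $k\ge2$, some learner with $2kN$ pooled queries in total has $\limsup_{N\to\infty}\Bias\le4/\sqrt k$.
\end{proposition}

\section{Attaining the floor with guided policy gradient}

\subsection{The optimal weight schedule}

\begin{theorem}\label{thm:upper}
In the games of Section~\ref{sec:game}, run \eqref{eq:pg} from $K_0=\check K$ with
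\[
\rho_\ell=2c^2m_\ell,\qquad\eta_\ell=\frac1{4+2\rho_\ell}.
\]
For each fixed $k\ge1$, returning $K_k$ defines a $(k,k-1)$-learner, and its bias tends to $m_k$ as $N\to\infty$.
\end{theorem}

Combining the two theorems gives the optimal bias exactly.

\begin{corollary}
In the same games, let $T=o(N)$. For fixed $k$ and $T\ge k-1$, the least bias of a $(k,T)$-learner tends to $m_k$. If $k\to\infty$ and $T\to\infty$, it tends to $1-1/c^2$.
\end{corollary}

Decaying the weight, as suggested in \cite{li}, is therefore optimal here with the right schedule. That schedule runs from $2c^2$ down to the positive limit $2(c^2-1)$.

\subsection{Stability and bias at a constant weight}
For fixed $\rho\ge0$, the matrix $M_\rho$ is almost surely invertible. By \eqref{eq:field}, $w_\rho$ then has exactly one zero of the form $\hat K_\rho=K[\hat g]$. It is the only possible limit of \eqref{eq:pg} when started at the guide with this weight and a constant step size.

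\begin{proposition}\label{prop:curve}
In the games of Section~\ref{sec:game}, fix $\rho\ge0$ and let $N\to\infty$.
\begin{enumerate}
\item If $\rho<2(c-1)$, then with probability tending to one, $\hat K_\rho$ is unstable for every step size.
\item If $\rho>2(c-1)$, then with probability tending to one, $\hat K_\rho$ is locally exponentially stable for small step sizes. Moreover, in probability,
\begin{equation}\label{eq:curve}
\frac{\|\hat K_\rho-K^*\|_F^2}{\|\check K-K^*\|_F^2}\ \to\ \frac{\rho^2}{(2+\rho)^2-4c^2}.
\end{equation}
\end{enumerate}
\end{proposition}

The reciprocal of the limit is $1+4/\rho-4(c^2-1)/\rho^2$. The stabilizing weights thus fall into three ranges:
\begin{enumerate}
\item For $2(c-1)<\rho<c^2-1$, the learned policy is worse than the guide. The limiting ratio diverges as $\rho$ decreases to the stability threshold.
\item For $c^2-1<\rho\le2(c^2-1)$, the learned policy is better than the guide, and raising $\rho$ still lowers the bias. The right endpoint attains the floor $1-1/c^2$.
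\item For $\rho>2(c^2-1)$, the bias rises back toward that of the guide.
\end{enumerate}
For $c=2$, stability begins at $\rho=2$, improvement begins at $\rho=3$, and the best weight $\rho=6$ leaves three quarters of the error. The rule of using the smallest stabilizing weight, which \cite{li} draws from a two-agent experiment, does not extend to these games.

\section{Conclusion}
In random LQ games with independent Gaussian couplings and isotropic Gaussian guide error, properly tuned guidance is asymptotically optimal among learners with $o(N)$ single-agent queries per agent. Its remaining bias, a fraction $1-1/c^2$ of the guide's error, can be reduced only with more information or with observations that mix several agents' costs.

The proof uses the independence of the agents' couplings. It remains open to find the floor when $C_{ij}$ and $C_{ji}$ are correlated, as in partly cooperative or partly zero-sum games, and to find the optimal bias when $T$ is a fixed fraction of $N$.

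\section{Appendix}

Throughout, $\sigma=c/\sqrt N$, and $\Pi_W$ is the orthogonal projector onto a subspace $W$. We use two standard Gaussian tail bounds, valid for $x\ge0$. The norm $\chi_d$ of a standard Gaussian vector in $\R^d$ satisfies $\Pr(\chi_d>\sqrt d+x)\le e^{-x^2/2}$, and
\begin{equation}\label{eq:tail}
\Pr(\|C\|>2c+x)\le e^{-Nx^2/(2c^2)}.
\end{equation}

\subsection{The game}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
\textbf{1)} A union bound gives
\[
\Pr(\mathcal E^c)\le(N+1)e^{-N/2}+2Ne^{-N/(32c^2)}.
\]
On $\mathcal E$ we have $\|g^*\|\le3$, so $|\beta_i|\le3+6c\le9c$. The Schur complement of $Q^i$ in the coordinate $y_i$ is
\[
1+2C_{ii}-\frac{4(\sum_{j\ne i}C_{ij}^2+\beta_i^2)}{10^3c^2}\ge\frac12-\frac{340}{10^3}>0.
\]
Hence $Q^i\succ0$. The matrix $A=e_{s'}e_s^\top$ is nilpotent, so $(A,B)$ is stabilizable.

\textbf{2)} For $K=K[g]$ we have $\bar A_K=(e_{s'}-Bg)e_s^\top$. Thus $e_s^\top\bar A_K=0$, $\bar A_K^2=0$, and $e_s^\top\Sigma_K=e_s^\top$. The products $KB$, $\check KB$, and $\bar A_KB$ vanish, so \eqref{eq:P} gives $P^iB=Q^iB$. By \eqref{eq:Q},
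\[
B^{i\top}Q^ix=y_i+2(Cy)_i+2\beta_is'.
\]
Therefore $B^{i\top}P^i\bar A_K=(2\beta_i-g_i-2(Cg)_i)e_s^\top$. Substituting into \eqref{eq:w} gives \eqref{eq:field}.

\textbf{3)} At a zero of $w_\rho$, the bracket in \eqref{eq:w} vanishes, so the derivative of $\Sigma_K$ does not contribute. Differentiating the bracket, the Jacobian maps $X$ to $2M_\rho X\Sigma_K$ plus a matrix with rows $-2B^{i\top}dP^i[X]\bar A_K\Sigma_K$. This second matrix lies in $\mathcal S=\{K[g]:g\in\R^N\}$. By \eqref{eq:field}, the Jacobian and the map $X\mapsto2M_\rho X\Sigma_K$ both preserve $\mathcal S$ and agree on it. They also agree modulo $\mathcal S$, so they have the same spectrum.
\end{proof}

\subsection{The lower bound}

Put
\[
\epsilon=\sqrt{(T+\log N)/N},\qquad D=N-T-3.
\]
Theorem~\ref{thm:lower} is trivial when $\kappa\epsilon\ge1$, so we may assume that $\epsilon$ is below a small constant depending on $c$. Since $\log N\ge1$, we have $\sigma\le c\epsilon$, $T+1\le N\epsilon^2$, and $D\ge N(1-3\epsilon^2)>0$. We fix the learner's seed.

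By \eqref{eq:field}, round $1$ reveals exactly the vector
\[
b=(I+C)\xi.
\]
Since $\beta_i=\check g_i+\langle C_i,\check g\rangle+\delta b_i/\sqrt N$, the matrix $Q^i$ is then a known affine function of $C_i$. Each query to agent $i$ is therefore equivalent to observing $\langle C_i,v\rangle$ for a known vector $v$. By Gram--Schmidt, and by dropping redundant queries, we may assume that each agent's query vectors are orthonormal.

We deliver the answers to each batch one at a time. At any moment, let $V_i$ be the span of agent $i$'s answered query vectors, and let $\hat C_i=\Pi_{V_i}C_i$. Both are determined by the data. Define the following functions of $\xi$ and the data:
\begin{align*}
z_i&=\Pi_{V_i^\perp}\xi,&r_i&=b_i-\xi_i-\langle\hat C_i,\xi\rangle,\\
\tau_i&=\|z_i\|^2,&U_i&=\frac{r_i^2}{2\sigma^2\tau_i}+\frac12\log\tau_i.
\end{align*}
At the true $\xi$ we have $r_i=\langle C_i,z_i\rangle$.

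We \emph{halt} the experiment immediately after the first answer that makes some $\|\hat C_i\|$ exceed $3c\epsilon$. Let $\mathcal F_\ell$ be the data at the end of round $\ell$, or at the halt if that comes first.

\begin{lemma}\label{lem:post}
For each $\ell\in[k]$, with all quantities evaluated at $\mathcal F_\ell$:
\begin{enumerate}
\item The conditional density of $\xi$ given $\mathcal F_\ell$ is proportional to $e^{-U}$, where $U=\|\xi\|^2/2+\sum_iU_i$.
\item $\E[r_i^2/\tau_i^2]=\sigma^2\,\E[1/\tau_i]$ in $[0,\infty]$ for every $i$.
\end{enumerate}
Moreover, the experiment halts with probability at most $1/N$.
\end{lemma}

\begin{proof}
We use induction over the answers, of which there are at most $NT$. Initially $V_i=\{0\}$. Given $\xi$, the $r_i$ are then independent $\mathcal N(0,\sigma^2\tau_i)$ variables, which gives both claims.

Given $\xi$, all data are adaptively chosen linear measurements of single rows of $C$. By successive Gaussian conditioning, the rows remain independent given $\xi$ and the data. Row $i$ is Gaussian with mean $\hat C_i+r_iz_i/\tau_i$ and covariance $\sigma^2\Pi_{(V_i+\R\xi)^\perp}$.

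Let the next answer be $Y=\langle C_i,v\rangle$, with $v\perp V_i$ a unit vector. Drop the index $i$, mark updated values by primes, and put $\alpha=\langle v,\xi\rangle$. Then $\tau'=\tau-\alpha^2$ and $r'=r-\alpha Y$. We have $\tau'>0$ almost surely, because $V+\R v$ is a known proper subspace and $\xi$ has a conditional density. Hence
\[
Y=\frac{r\alpha}{\tau}+\sigma\sqrt{\frac{\tau'}{\tau}}\,\zeta,
\]
where $\zeta$ is standard normal and independent of $\xi$ and the past. Substitution gives
\begin{align}
\frac{r'}{\tau'}&=\frac r\tau-\frac{\sigma\alpha\zeta}{\sqrt{\tau\tau'}},\label{eq:mart}\\
Y^2+\frac{r'^2}{\tau'}&=\frac{r^2}\tau+\sigma^2\zeta^2.\label{eq:energy}
\end{align}

\textbf{1)} By \eqref{eq:energy}, the conditional density of $Y$ is
\[
\frac{e^{-\zeta^2/2}}{\sqrt{2\pi\sigma^2\tau'/\tau}}=\frac{e^{-Y^2/(2\sigma^2)}}{\sqrt{2\pi\sigma^2}}\;e^{U_i-U_i'}.
\]
The first factor on the right does not depend on $\xi$, so Bayes' rule preserves the first claim.

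\textbf{2)} Since $\alpha^2/(\tau\tau')=1/\tau'-1/\tau\ge0$, equation \eqref{eq:mart} gives
\[
\E\Big[\frac{r'^2}{\tau'^2}\,\Big|\,\xi,\text{past}\Big]=\frac{r^2}{\tau^2}+\sigma^2\Big(\frac1{\tau'}-\frac1\tau\Big).
\]
The past determines whether another answer is delivered by the end of round $\ell$, and to which agent. Taking expectations of these nonnegative terms therefore preserves the second claim.

\textbf{3)} By \eqref{eq:energy}, each answer to agent $i$ increases $\|\hat C_i\|^2+r_i^2/\tau_i$ by $\sigma^2\zeta^2$. The initial value is also $\sigma^2$ times a squared standard normal. Thus the final $\|\hat C_i\|$ is stochastically at most $\sigma\chi_{T+1}$. It exceeds $3c\epsilon=3\sigma\sqrt{T+\log N}$ with probability at most $e^{-2(T+\log N)}\le N^{-2}$. A union bound over $i$ finishes the proof.
\end{proof}

The posterior may be singular on the subspaces $V_i$. The next lemma justifies integrating by parts in spite of this.

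\begin{lemma}\label{lem:hardy}
Let $p\propto e^{-U}$ be a probability density on $\R^N$, with $U$ smooth outside finitely many proper subspaces $V_i$. Put $\tau_i=\|\Pi_{V_i^\perp}\xi\|^2$, and suppose that $\|\nabla^2U\|$ and all $1/\tau_i$ are $p$-integrable. For any subspace $W$ of dimension $d\ge3$ and any $\hat\xi\in\R^N$,
\begin{gather}
I_W:=\int\|\Pi_W\nabla U\|^2p=\int\tr(\Pi_W\nabla^2U)\,p,\label{eq:fisher}\\
(d-2)^2\int\|\Pi_W\xi\|^{-2}p\le I_W,\label{eq:hardy}\\
d^2\le I_W\int\|\xi-\hat\xi\|^2p.\label{eq:trees}
\end{gather}
\end{lemma}

\begin{proof}
Take a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Set
\[
\phi_n=\psi(\|\xi\|^2/n)\prod_i\big(1-\psi(n\tau_i)\big).
\]
These functions have compact support away from the $V_i$. Almost everywhere, $\phi_n\to1$ and $\nabla\phi_n\to0$. Also, $\|\nabla\phi_n\|^2$ is at most a constant, independent of $n$, times $1+\sum_i1/\tau_i$. Hence $\int\|\nabla\phi_n\|^2p\to0$ by dominated convergence.

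For a unit vector $e$, let $X_n=\int\phi_n^2(\partial_eU)^2p$. Integration by parts gives
\[
X_n=\int\phi_n^2(\partial_e^2U)\,p+2\int\phi_n(\partial_e\phi_n)(\partial_eU)\,p.
\]
By Cauchy--Schwarz, the last term is $o(1)\sqrt{X_n}$. So $X_n$ is bounded, and $(\partial_eU)^2$ is $p$-integrable by Fatou's lemma. Letting $n\to\infty$ and summing over an orthonormal basis of $W$ gives \eqref{eq:fisher}.

For $u\in C_c^\infty(\R^N)$, the classical Hardy and Heisenberg inequalities in the directions of $W$ state that
\begin{gather*}
(d-2)^2\int\frac{u^2}{\|\Pi_W\xi\|^2}\le4\int\|\Pi_W\nabla u\|^2,\\
d^2\Big(\int u^2\Big)^2\le4\int\|\Pi_W\nabla u\|^2\int\|\xi-\hat\xi\|^2u^2.
\end{gather*}
Apply them to $u_n=\phi_n\sqrt p$. We have $u_n^2\le p$, $u_n^2\to p$, and
\[
4\int\|\Pi_W\nabla u_n\|^2=\int\|\Pi_W(2\nabla\phi_n-\phi_n\nabla U)\|^2p\to I_W.
\]
Fatou's lemma now gives \eqref{eq:hardy} and \eqref{eq:trees}.
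\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
At $\mathcal F_\ell$, let $H$ be the hyperplane orthogonal to the last answered query vector, or a fixed hyperplane if there is none. Projecting onto $H$ removes the one answer that may have caused a halt, so
\begin{equation}\label{eq:small}
\|\Pi_H\hat C_i\|\le3c\epsilon\quad\text{for all }i.
\end{equation}
With all quantities evaluated at $\mathcal F_\ell$, define
\[
\mathcal I_\ell=\E\|\Pi_H\nabla U\|^2,\qquad h_\ell=\max_i\E[1/\tau_i],
\]
and set $\mathcal I_0=N$. We prove by induction on $\ell\ge1$ that
\begin{align}
h_\ell&\le\mathcal I_{\ell-1}/D^2,\label{eq:a}\\
\mathcal I_\ell&\le N+N\sigma^{-2}(1+6c\epsilon)^2h_\ell.\label{eq:b}
\end{align}
In particular, all these numbers are finite. For $\ell=1$, \eqref{eq:a} holds because $h_1=\E\|\xi\|^{-2}=1/(N-2)\le N/D^2$.

\textbf{1) From \eqref{eq:a} to \eqref{eq:b}.} Put $a_i=e_i+\hat C_i+2r_iz_i/\tau_i\in\R^N$. We have $\nabla r_i=-(e_i+\hat C_i)$ and $\nabla\tau_i=2z_i$, so differentiating twice in $\xi$ gives
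\begin{equation}\label{eq:hess}
\nabla^2U_i=\frac{a_ia_i^\top}{\sigma^2\tau_i}+\Big(\frac1{\tau_i}-\frac{r_i^2}{\sigma^2\tau_i^2}\Big)\Pi_{V_i^\perp}-\frac{2z_iz_i^\top}{\tau_i^2}.
\end{equation}
Its norm is at most a data-dependent constant times $1/\tau_i+r_i^2/\tau_i^2$. Since $h_\ell<\infty$, Lemma~\ref{lem:post} shows that Lemma~\ref{lem:hardy} applies to almost every posterior at $\mathcal F_\ell$. By \eqref{eq:fisher},
\[
\mathcal I_\ell=N-1+\sum_i\E\tr(\Pi_H\nabla^2U_i).
\]

We bound the three terms of \eqref{eq:hess} in turn. By \eqref{eq:small}, $\|\Pi_Ha_i\|\le1+3c\epsilon+2|r_i|/\sqrt{\tau_i}$. Minkowski's inequality and item 2 of Lemma~\ref{lem:post} give
\[
\E\frac{\|\Pi_Ha_i\|^2}{\tau_i}\le(1+3c\epsilon+2\sigma)^2h_\ell\le(1+5c\epsilon)^2h_\ell.
\]
Next, $N-T-1\le\tr(\Pi_H\Pi_{V_i^\perp})\le N$. By the same item, the second term contributes at most
\[
N\,\E\frac1{\tau_i}-(N-T-1)\,\E\frac{r_i^2}{\sigma^2\tau_i^2}=(T+1)\,\E\frac1{\tau_i}.
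\]
This is at most $\sigma^{-2}c^2\epsilon^2h_\ell$. The third term is nonpositive. Since $(1+5c\epsilon)^2+c^2\epsilon^2\le(1+6c\epsilon)^2$, summing over $i$ gives \eqref{eq:b}.

\textbf{2) From round $\ell$ to \eqref{eq:a} for round $\ell+1$.} Let $V_i^+$ be the span of $V_i$ and all vectors submitted to agent $i$ in round $\ell+1$. After a halt, take $V_i^+=V_i$. This subspace is determined by $\mathcal F_\ell$ and has dimension at most $T$. Thus $W=H\cap(V_i^+)^\perp$ has dimension at least $D+2$.

At $\mathcal F_{\ell+1}$ we have $\tau_i\ge\|\Pi_W\xi\|^2$, whether or not the round is completed. Applying \eqref{eq:hardy} to the posterior at $\mathcal F_\ell$ gives
\[
\E\big[\|\Pi_W\xi\|^{-2}\,\big|\,\mathcal F_\ell\big]\le I_W/D^2\le I_H/D^2.
\]
Taking expectations yields $h_{\ell+1}\le\mathcal I_\ell/D^2$ and completes the induction.

\textbf{3) From information to error.} Together, \eqref{eq:a} and \eqref{eq:b} give $\mathcal I_\ell\le N+\theta\mathcal I_{\ell-1}$, where
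\[
c^{-2}\le\theta:=\frac{(1+6c\epsilon)^2N^2}{c^2D^2}=c^{-2}+O_c(\epsilon).
\]
For small $\epsilon$ we have $\theta\le(1+c^{-2})/2<1$. Hence, uniformly in $k$,
\begin{align*}
\frac{\mathcal I_k}N\le\sum_{j=0}^k\theta^j&\le\frac1{m_k}+\frac1{1-\theta}-\frac1{1-c^{-2}}\\
&=\frac1{m_k}+O_c(\epsilon).
\end{align*}
Let $\hat\xi$ be any $\mathcal F_k$-measurable estimate. Apply \eqref{eq:trees} with $W=H$, take square roots and expectations, and use Cauchy--Schwarz. This gives
\begin{equation}\label{eq:mse}
\frac{\E\|\xi-\hat\xi\|^2}N\ge\frac{(N-1)^2}{N\mathcal I_k}\ge m_k-O_c(\epsilon).
\end{equation}

\textbf{4) Removing the halt.} The original learner's output $K$ defines $\tilde\xi=\sqrt N(Ke_s-\check g)/\delta$, and
\[
\|K-K^*\|_F^2\ge\delta^2\|\tilde\xi-\xi\|^2/N.
\]
If there is no halt, let $\hat\xi$ be the projection of $\tilde\xi$ onto the ball of radius $2\sqrt N$ about the origin. Otherwise let $\hat\xi=0$. This estimate is $\mathcal F_k$-measurable.

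When $\mathcal E$ holds and there is no halt, $\|\hat\xi-\xi\|\le\|\tilde\xi-\xi\|$. The complementary event has probability $O_c(1/N)$ by Lemmas~\ref{lem:game} and~\ref{lem:post}. Since $\E\|\hat\xi-\xi\|^4=O(N^2)$, it contributes $O_c(N^{-1/2})=O_c(\epsilon)$ to the left side of \eqref{eq:mse}. Therefore $\Bias\ge m_k-O_c(\epsilon)$ for each seed, and hence on average.
\end{proof}

\subsection{The upper bounds}

\begin{lemma}\label{lem:orth}
For fixed $j,l\ge0$, $N^{-1}\langle C^j\xi,C^l\xi\rangle\to c^{2j}\mathbf 1_{\{j=l\}}$ in probability and in mean as $N\to\infty$.
\end{lemma}

\begin{proof}
This is the Arnoldi argument used in \cite{cgt}. Let $q_0=\xi/\|\xi\|$, and let $q_{j+1}$ be the normalized component of $Cq_j$ orthogonal to $q_0,\dots,q_j$. Given $\xi,Cq_0,\dots,Cq_{j-1}$, the vector $Cq_j$ is $\mathcal N(0,\sigma^2I)$. Thus $\|Cq_j-cq_{j+1}\|\to0$ in probability. By \eqref{eq:tail} and induction, $\|C^jq_0-c^jq_j\|\to0$ in probability. The $q_j$ are orthonormal and $\|\xi\|^2/N\to1$, which gives convergence in probability. By \eqref{eq:tail}, the normalized inner products are bounded in $L^2$, so they also converge in mean.
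\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:field}, the iterates have the form $K_\ell=K[g_\ell]$. The first step uses $w_0(\check K)$. Each later step needs only $\langle C_i,g_\ell\rangle-\beta_i$ from agent $i$, which is one query.

Put $d_\ell=g_\ell-g^*$, so that $d_0=-\delta\xi/\sqrt N$. The update is
\[
d_{\ell+1}=\frac{\rho_\ell d_0-2Cd_\ell}{2+\rho_\ell}=\frac{c^2m_\ell d_0-Cd_\ell}{1+c^2m_\ell}.
\]
Since $m_{\ell+1}=c^2m_\ell/(1+c^2m_\ell)$, this reads $d_{\ell+1}/m_{\ell+1}=d_0-c^{-2}Cd_\ell/m_\ell$. Hence
\[
d_k=m_k\sum_{j=0}^k(-c^{-2}C)^jd_0.
\]
Lemma~\ref{lem:orth} gives $\|d_k\|^2/\delta^2\to m_k^2\sum_{j=0}^kc^{-2j}=m_k$ in mean. As $\Pr(\mathcal E)\to1$, the bias has the same limit.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curve}]
We use two published facts. The empirical eigenvalue distribution of $C$ converges in probability to the uniform law on the disc of radius $c$ \cite{taovu}. For each fixed $q$, $\limsup_N\|C^q\|\le(q+1)c^q$ almost surely \cite{baiyin}.

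\textbf{1)} If $2+\rho<2c$, the first fact shows that $M_\rho$ has an eigenvalue with negative real part, with probability tending to one. By Lemma~\ref{lem:game}, so does the Jacobian. The linearization of \eqref{eq:pg} then has an eigenvalue of modulus greater than one for every step size.

\textbf{2)} Choose $\bar c\in(c,1+\rho/2)$, and then $q$ with $(q+2)c^q\le\bar c^{\,q}$. With probability tending to one, $\|C\|\le3c$ and $\|C^q\|\le\bar c^{\,q}$. On that event, $\|C^j\|\le3^q\bar c^{\,j}$ for all $j$. So the spectral radius of $C$ is at most $\bar c$, and all eigenvalues of $M_\rho$ have positive real part. Local stability follows from Lemma~\ref{lem:game}.

By \eqref{eq:field}, with $d_0=\check g-g^*$,
\[
\hat g-g^*=\rho M_\rho^{-1}d_0=\frac\rho{2+\rho}\sum_{j\ge0}\Big(\frac{-2C}{2+\rho}\Big)^jd_0.
\]
On the same event, the tails of this series decay geometrically, uniformly in $N$. Applying Lemma~\ref{lem:orth} to the partial sums, the ratio in \eqref{eq:curve} tends to
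\[
\frac{\rho^2}{(2+\rho)^2}\sum_{j\ge0}\Big(\frac{2c}{2+\rho}\Big)^{2j}=\frac{\rho^2}{(2+\rho)^2-4c^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pooled}]
Let $M=I+C$. Starting from $\check g$, take $k$ steps of
\[
g\gets g-(4c)^{-2}M^\top M(g-g^*).
\]
The vector $v=M(g-g^*)$ costs $N$ queries. Each entry $v_j+\sum_iv_iC_{ij}$ of $M^\top v$ costs one pooled query.

Let $s_1\ge\dots\ge s_N$ be the singular values of $M$. Since $\xi$ is isotropic and independent of $C$,
\[
\Bias\le\frac1N\,\E\sum_j\Big(1-\frac{s_j^2}{16c^2}\Big)^{2k}.
\]
By \eqref{eq:tail}, the event $s_1>4c$ contributes $o(1)$. Off that event, each summand is at most $\min\{1,\,3c^2/(ks_j^2)\}$.

Let $d=\lceil N/\sqrt k\rceil$, and let $M'$ consist of the first $N-d$ columns of $M$. By interlacing,
\[
\sum_{j\le N-d}s_j^{-2}\le\tr\big((M'^\top M')^{-1}\big).
\]
Each diagonal entry of this inverse is the inverse squared distance from one column of $M'$ to the span of the others. Given the others, that distance is the norm of a shifted Gaussian vector in dimension at least $d+1$, so it is stochastically at least $\sigma\chi_{d+1}$. Each entry thus has mean at most $1/(\sigma^2(d-1))$. We conclude that
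\[
\Bias\le\frac dN+\frac{3N}{k(d-1)}+o(1)\to\frac4{\sqrt k}.\qedhere
\]
\end{proof}

\end{document}
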